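# When Are Masked Likelihood Ratio Knockoffs Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knockoff filter turns any feature importance statistic into a feature selection method that controls the false discovery rate. Spector and Fithian (2022) prove that masked likelihood ratio (MLR) statistics asymptotically maximize the expected number of discoveries, provided that the posterior satisfies a local dependence condition. They ask whether optimality survives without it. We show that in general it does not: MLR can make $O(1)$ discoveries where another statistic makes linearly many. However, in linear, logistic and probit regression with well-conditioned Gaussian knockoffs and bounded signal strength, MLR is asymptotically optimal for every prior, with no relation required between sample size and dimension. The main tool is a theorem that posteriors in Gaussian noise decorrelate without any added perturbation. Finally, in an arbitrary model, unmasking a few features before computing MLR matches every knockoff statistic and preserves error control.

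## 1 Introduction

Knockoffs (Barber and Candès, 2015; Candès et al., 2018) pair each feature with a synthetic copy. A learning algorithm tries to tell the two apart, and a feature is selected if it is identified correctly within a group whose overall accuracy is high. Error control holds whichever algorithm is used. The number of discoveries depends heavily on that choice, so it is natural to ask which algorithm is best.

Spector and Fithian (2022) propose a Bayesian answer. Their MLR statistic guesses the more probable member of each pair and ranks the pairs by posterior confidence. This maximizes the expected accuracy of every prefix of the ranking. The filter, however, stops according to the *realized* accuracy, which also depends on correlations between the guesses.

Their optimality theorem therefore assumes *local dependence*: given the masked data, the successes of guesses $i$ and $j$ have covariance at most $Ce^{-c|i-j|}$ in absolute value. This is an assumption about a high-dimensional posterior, and they note that it is hard to verify analytically. They ask when it holds, and whether MLR remains optimal when it fails. We answer the second question, and show that for the standard regression models the condition never needs to be checked.

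### 1.1 Our Contributions

Let $s$ be the root mean square number of relevant features.

In Section 4, we give a Gaussian linear model with standard knockoffs in which MLR makes $O(1)$ discoveries in expectation, while another statistic makes $s/4-O(1)$ (Theorem 4.1). Some assumption is therefore needed.

In Section 5, we bound the loss of MLR in finite samples by the top eigenvalue of a posterior covariance matrix (Theorem 5.1). Local dependence makes this eigenvalue $O(1)$. We need it to be only $o(s)$.

In Section 6, we prove our main result: the weaker condition holds automatically in generalized linear models with well-conditioned Gaussian knockoffs and bounded signal strength (Theorem 6.3). The prior may have arbitrary dependence, and the signal may be sparse or dense. The result also covers fixed-design linear regression. It rests on a decorrelation theorem for sparse vectors in Gaussian noise (Theorem 6.1).

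In Section 7, we give a variant of MLR that comes within $O(s^{3/4})$ discoveries of every knockoff statistic in every model (Theorem 7.2).

Our positive results compare MLR at level $q'$ with competitors at any level $q<q'$. Lemma 3.2 converts this to the equal-level form used by Spector and Fithian.

### 1.2 Related Work

The power of particular knockoff statistics has been computed for particular designs and signal distributions (Weinstein et al., 2017; Wang and Janson, 2022; Ke et al., 2024). Katsevich and Ramdas (2022) find the best guess for a single feature against a point alternative. The closest work is Spector and Fithian (2022), whose formulation we follow. Our counterexample uses a degeneracy of equicorrelated knockoffs identified by Spector and Janson (2022).

A posterior can be decorrelated by revealing random coordinates (Montanari, 2008; Raghavendra and Tan, 2012) or by adding weak side observations (Eldan, 2020; El Alaoui and Montanari, 2022; Barbier and Panchenko, 2022). We borrow the use of estimation error as a potential from this literature. Those results modify the observation or average over its strength, whereas we must control the given posterior at the given sample size. The idea that existing noise can rule out coexisting phases goes back to work such as Aizenman and Wehr (1990).

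Adaptive unmasking is due to Lei and Fithian (2018) and, for knockoffs, Ren and Candès (2023). Keinan et al. (2025) study a related guessing game in privacy auditing. They express the best accuracy of $k$ guesses through the $k$ largest likelihood ratios, as in (2) below, and show that revealing earlier answers can help a guesser.

## 2 Preliminaries

We observe features $X\in\mathbb R^{n\times p}$, knockoffs $\tilde X\in\mathbb R^{n\times p}$ and responses $Y\in\mathbb R^n$. Their law depends on a parameter $\vartheta$, which determines the set of null features.

Draw $S\in\{-1,1\}^p$ uniformly and independently. Form $A$ from $[X,\tilde X]$ by exchanging columns $j$ and $j+p$ whenever $S_j=-1$. The *masked data* are $D=(A,Y)$. For fixed-design knockoffs, the Gram matrix is known and $D=A^\top Y$.

Our general results use just one property of knockoffs (Barber and Candès, 2015; Candès et al., 2018).

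**Null property.** Given $\vartheta$, $D$ and the non-null signs, the null signs are independent and uniform.

**Definition 2.1 (Strategy and Filter).** A *strategy* maps $D$ to a ranking of the features and a guess for each $S_j$. Let $V_k$ be the number of correct guesses among the first $k$ features. The prefix of length $k$ *passes* at level $q\in(0,1)$ if
$$1+(k-V_k)\le qV_k,\qquad\text{equivalently}\qquad V_k\ge\frac{k+1}{1+q}.$$
The filter selects the correctly guessed features in the longest passing prefix. Their number is $R_q$, which is zero if no prefix passes.

Under the null property, the false discovery rate (FDR) is at most $q$ for every strategy and every $\vartheta$ (Barber and Candès, 2015).

Every knockoff statistic has the form $W_j=S_jw_j(D)$. It corresponds to ranking by $|w_j|$ and guessing $\operatorname{sign}w_j$. Breaking ties and appending the features with $w_j=0$ can only add discoveries, so it suffices to compete with strategies.

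**Definition 2.2 (MLR; Spector and Fithian, 2022).** Fix a prior on $\vartheta$ and put $m_j=\mathbb E[S_j\mid D]$. The MLR strategy uses $w_j=\log\frac{1+m_j}{1-m_j}$. That is, it ranks by decreasing $|m_j|$ and guesses $\operatorname{sign}m_j$, with ties resolved arbitrarily.

## 3 Problem Setting

Expectations include the draw of $\vartheta$ from the prior. Let $N$ be the number of non-null features, and define
$$s=\max\{1,(\mathbb EN^2)^{1/2}\},\qquad \mathrm{OPT}(q)=\sup_{\text{strategies}}\mathbb ER_q .$$
Write $\mathrm{MLR}(q)$ for the value of $\mathbb ER_q$ under MLR.

Spector and Fithian normalize power by $\mathbb EN$. This has the same order as $s$ for the usual spike-and-slab priors. For example, $s\le\mathbb EN+1$ when features are included independently.

**Definition 3.1 (Asymptotic Optimality).** MLR is *asymptotically optimal* along a sequence of problems if, for all $0<q<q'<1$,
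$$\mathrm{MLR}(q')\ge\mathrm{OPT}(q)-o(s).$$

**Lemma 3.2 (Equal Levels).** Suppose MLR is asymptotically optimal and $\mathrm{MLR}(q)/s\to\Gamma(q)$ for every $q$. Then $\mathrm{OPT}(q)/s\to\Gamma(q)$ for all but countably many $q$.

*Proof.* Every limit point of $\mathrm{OPT}(q)/s$ lies in $[\Gamma(q),\Gamma(q')]$ for every $q'>q$. The function $\Gamma$ is monotone, so it has at most countably many discontinuities. ∎

## 4 The Gap

MLR evaluates features one at a time. It can therefore overlook a group whose guesses are each right with probability $1/2$, but are all right together. Ranking that group first discovers all of it half of the time.

**Theorem 4.1 (MLR Is Not Always Optimal).** Let $p$ be a multiple of $4$ and $n=p^3$. Consider the linear model with unit noise variance, Gaussian features of covariance $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$, and the standard equicorrelated knockoffs. There is a prior with $N=p$ and $\beta^\top\Sigma\beta=1/2$ such that, for every fixed $q\le1/4$,
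$$\mathrm{MLR}(q)=O(1),\qquad \mathrm{OPT}(q)\ge p/4-O(1).$$

The proof is in Appendix A. In this example the joint covariance of features and knockoffs is singular, which hides a global sign from the masked data.

## 5 Power and Asymptotic Optimality of MLR

The example has a posterior correlation that spans a constant fraction of the relevant features. We show that MLR can fail only in the presence of correlations on this scale. For a random vector $F$, define
$$\lambda(F\mid D)=\mathbb E\,\big\|\operatorname{Cov}(F\mid D)\big\|_{\mathrm{op}}.$$

**Theorem 5.1 (Spectral Condition for Optimality).** Let $\Lambda=1+\lambda(S\mid D)$. For all $0<q<q'<1$,
$$\mathrm{MLR}(q')\ge\mathrm{OPT}(q)-C_{q,q'}\,\Lambda\log(2+s/\Lambda).$$
In particular, MLR is asymptotically optimal if $s\to\infty$ and $\lambda(S\mid D)=o(s)$.

The proof is in Appendix B. Under local dependence, the rows of $\operatorname{Cov}(S\mid D)$ have bounded absolute sums. Then $\Lambda=O(1)$ and the loss is $O(\log p)$. This recovers the conclusion of Spector and Fithian, in their normalization, whenever $\mathbb EN\gg\log p$.

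## 6 Generalized Linear Models

### 6.1 Decorrelation in Gaussian Noise

Call $f:\mathbb R\to[0,1]$ a *cutoff* if it is continuous and even, $f(0)=0$, and $f=1$ outside a bounded interval. We apply $f$ to vectors coordinatewise, so $f(\theta)$ is a smoothed indicator of the support of $\theta$.

**Theorem 6.1 (Decorrelation Without Perturbation).** For every cutoff $f$ there is a function $\omega_f$, with $\omega_f(s)\to0$ as $s\to\infty$, for which the following holds in every dimension $d$. Let $\theta\in\mathbb R^d$ and side information $O$ have any joint law with $\mathbb E\|\theta\|_0^2\le s^2$. Let $z\sim\mathcal N(0,I_d)$ be independent of both. Then
$$\lambda\big(f(\theta)\mid\theta+z,\,O\big)\le\omega_f(s)\,s .$$

To prove this, we move about an $s^{-3/4}$ fraction of the observed coordinates by a Metropolis step that preserves the standard normal law. The joint law of signal and observation barely changes, so undoing the moves barely improves estimation. Yet undoing them gives an accurate estimate of any linear statistic of $f(\theta)$ chosen from the moved data. Hence no such statistic can have had a large posterior variance. The moves appear only in the proof (Appendix C.2).

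### 6.2 Optimality for Every Prior

**Definition 6.2 (Regular Model).** Fix $\kappa,B,L,c_0>0$. In a *regular model*, the rows of $[X,\tilde X]$ are independent $\mathcal N(0,G)$ vectors, where
$$G=\begin{pmatrix}\Sigma&\Sigma-\Delta\\ \Sigma-\Delta&\Sigma\end{pmatrix}\succeq\kappa I,\qquad \Sigma_{jj}=1,\qquad \Delta\text{ is diagonal}.\tag{1}$$
Given the rows, the responses are independent, and $Y_i$ has density $\exp\ell(y,X_i^\top\beta)$ with respect to a fixed measure. The parameter $\vartheta=(\beta,\ell)$ is independent of the rows, $N=\|\beta\|_0$, and almost surely:

1. $\beta^\top\Sigma\beta\le B$;
2. $-L\le\ell''\le0$, where derivatives are taken in the second argument;
3. $c(\vartheta):=\mathbb E[\operatorname{sign}(Y_1)\,\ell'(Y_1,X_1^\top\beta)\mid\vartheta]\ge c_0$, with $\operatorname{sign}0=1$.

Given the first condition, the usual models satisfy the other two:

- **Linear regression** has $\ell''=-\sigma^{-2}$ and $c(\vartheta)=\sqrt{2/(\pi(\sigma^2+\beta^\top\Sigma\beta))}$. The noise level $\sigma$ may be unknown within a compact subset of $(0,\infty)$.
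- **Logistic and probit regression**, with labels $\pm1$ and link distribution function $\Psi$, have $-1\le\ell''\le0$ and $c(\vartheta)=2\mathbb E[\Psi'(X_1^\top\beta)\mid\vartheta]$. This is bounded below in terms of $B$.

If $\Sigma\succeq\kappa I$, then (1) holds with $\Delta=\kappa I$, because the eigenvalues of $G$ are those of $\Delta$ and of $2\Sigma-\Delta$.

**Theorem 6.3 (MLR Is Optimal in Regular Models).** Along any sequence of regular models with fixed constants and $n,s\to\infty$, we have $\lambda(S\mid D)=o(s)$. Hence MLR is asymptotically optimal.

The same holds for fixed-design knockoffs whose Gram matrix satisfies (1), when $Y\sim\mathcal N(X\beta,\sigma^2I)$ with $\sigma$ known, $s\to\infty$, and the prior on $\beta$ is unrestricted.

The proof is in Appendix C.3. The example of Theorem 4.1 meets every requirement except $G\succeq\kappa I$, so that requirement cannot be dropped.

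**The theorem covers cases where local dependence fails.** Take a fixed design with $G=I$ and $\sigma=1$. Divide the features into groups of size $k$, and let all coefficients in a group equal one fair random sign, independently across groups.

With positive probability, every pair in a group has $D_j,-D_{j+p}\in[t,t+1/k]$. For $t$ large in terms of $k$, the posterior of that group's signs is then concentrated on the all-plus and all-minus vectors, with odds between $1/e$ and $e$. If $k\to\infty$ slowly enough, such a group exists with probability tending to one. Its pairwise covariances stay bounded away from zero, so local dependence fails under every indexing of the features.

## 7 Closing the Gap by Unmasking

Outside regular models, we can remove large correlations by giving up a few features.

**Definition 7.1 (Pinned MLR).** Start with $U=\emptyset$. While some $j\notin U$ satisfies
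$$\sum_{i\notin U,\ i\ne j}\operatorname{Cov}(S_i,S_j\mid D,U,S_U)^2>1+s^{1/4},$$
add the first such $j$ to $U$ and reveal $S_j$. Then run the filter on the features outside $U$, using MLR computed given $(D,U,S_U)$.

**Theorem 7.2 (Pinned MLR Matches Every Statistic).** In every problem with the null property, pinned MLR at level $q'$ has FDR at most $q'$ for every $\vartheta$. For every $q<q'$, its expected number of discoveries is at least
$$\mathrm{OPT}(q)-C_{q,q'}\,s^{3/4}.$$

The proof is in Appendix D.

## 8 Conclusions

MLR is not optimal in every model, but it is optimal in regular regression models without any assumption on posterior dependence. In other models, a small amount of unmasking restores the guarantee.

We have replaced local dependence and have not characterized when it holds. As in the optimality theorem of Spector and Fithian, power counts all discoveries and is averaged over the prior used by the statistic. We assume exact posterior computation, and Theorem 6.3 gives no explicit rate. Non-Gaussian random designs, and optimality among fully adaptive filters, remain open.

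## A The Gap

*Proof of Theorem 4.1.* The equicorrelated construction takes $\Delta=\min\{1,2\lambda_{\min}(\Sigma)\}I=I$. A row can therefore be written as
$$X_j=(\zeta+\xi_j)/\sqrt2,\qquad\tilde X_j=(\zeta-\xi_j)/\sqrt2,$$
where $\zeta,\xi_1,\dots,\xi_p$ are independent standard normals.

**The prior.** Put $\beta_j=(-1)^j\epsilon_j/\sqrt p$. In the first half of the features, each pair $\{2i-1,2i\}$ shares one sign $\epsilon$, equal to $1$ with probability $0.55$. The entire second half shares one fair sign. These shared signs are independent. Then $\sum_j\beta_j=0$ and $\beta^\top\Sigma\beta=1/2$.

**The posterior.** Let $e_j=S_j\epsilon_j$ and $\bar\xi_j=S_j\xi_j$. A masked row is equivalent to $(\zeta,\bar\xi,Y)$, where
$$Y=(2p)^{-1/2}\sum_j(-1)^je_j\bar\xi_j+\text{noise}.$$
Since $S$ is uniform, $(D,e)$ is independent of $\epsilon$. Thus $m_j=0.1\,\mathbb E[e_j\mid D]$ on the first half and $m_j=0$ on the second.

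Given $e$, the average of $(-1)^j\bar\xi_jY$ over the rows has mean $e_j/\sqrt{2p}$ and variance at most $4.5/n$. By Chebyshev's inequality, its sign is wrong with probability at most $9p/n$. The Bayes rule does at least as well, so $\Pr(e_j\mathbb E[e_j\mid D]\le0)\le18p/n$, allowing for ties. The event
$$\mathcal E=\{e_j\mathbb E[e_j\mid D]>0\text{ for all }j\}$$
therefore has probability at least $1-18/p$, and it is independent of $\epsilon$. On $\mathcal E$, the guess $\operatorname{sign}\mathbb E[e_j\mid D]$ for $S_j$ is correct exactly when $\epsilon_j=1$.

**A good strategy.** Use these guesses and rank the second half first. With probability at least $(1-18/p)/2$, the first $p/2$ guesses are all correct. For $p\ge2/q$, this gives $\mathbb ER_q\ge p/4-5$.

**MLR.** On $\mathcal E$, MLR ranks the first half first, in an order independent of $\epsilon$. Hoeffding's inequality gives $\Pr(V_k\ge0.6k\mid\mathcal E)\le e^{-k/400}$ for $k\le p/2$.

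A passing prefix needs $V_k\ge0.8k$. For $k>p/2$, this forces $V_{p/2}\ge p/2-0.2k\ge0.6(p/2)$. Hence
$$\mathrm{MLR}(q)\le18+\sum_{k\ge1}ke^{-k/400}+pe^{-p/800}=O(1).\qquad∎$$

## B Power and Asymptotic Optimality of MLR

In this appendix, $C$ denotes constants that depend only on $q$ and $q'$. The next lemma allows the number of features to be a function of $D$. Variances of prefixes that do not exist are taken to be zero.

**Lemma B.1 (Comparison).** Assume the null property. Suppose that, for some $\Lambda\ge1$ and $\alpha\in\{1/2,1\}$, every strategy satisfies
$$\mathbb E\operatorname{Var}(V_k\mid D)\le k^2(\Lambda/k)^\alpha\quad\text{for all }k.$$
Then
$$\mathrm{OPT}(q)-\mathrm{MLR}(q')\le C\sum_{t\ge1}\min\{1,(\Lambda/t)^\alpha,s^2/t^2\}.$$

*Proof.* Put $a=1/(1+q)$, $a'=1/(1+q')$, $\gamma=(a-a')/4$ and $\bar a=a-2\gamma>1/2$. Let $\mu_k$ be the sum of the $k$ largest values of $(1+|m_j|)/2$. Every strategy satisfies
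$$\mathbb E[V_k\mid D]\le\mu_k,\quad\text{with equality for MLR}.\tag{2}$$

Let $k^*$ be the largest $k\ge0$ with $\mu_k\ge\bar ak$. This is a function of $D$. For a given strategy, define two more indices, each zero if it does not exist:

- $K$ is the length of the longest prefix that passes at level $q$;
- $Z$ is the largest $k\ge1$ with $|V_k-\mathbb E[V_k\mid D]|\ge\gamma k$.

**Upper bound for any strategy.** If $K>k^*$, then $V_K\ge aK$ and $\mu_K<\bar aK$, so $Z\ge K$. Thus $R_q\le V_{k^*}+\min\{K,Z\}$ in all cases, and
$$\mathbb ER_q\le\mathbb E\mu_{k^*}+\mathbb E\min\{K,Z\}.\tag{3}$$

**Lower bound for MLR.** If $k^*>Z$ and $\gamma k^*\ge1$, then $V_{k^*}\ge(\bar a-\gamma)k^*\ge a'(k^*+1)$, so $R_{q'}\ge V_{k^*}$. Otherwise $V_{k^*}\le k^*\le1/\gamma+\min\{k^*,Z\}$. Hence
$$\mathrm{MLR}(q')\ge\mathbb E\mu_{k^*}-1/\gamma-\mathbb E\min\{k^*,Z\}.\tag{4}$$

**Tail of $Z$.** For an integer $t\ge1$, set $t_0=t$ and $t_{i+1}=\lfloor(1+\gamma/2)t_i\rfloor+1$. The centered count changes by at most one per step. A deviation of $\gamma k$ at some $k\in[t_i,t_{i+1})$ therefore forces a deviation of $\gamma t_i/2$ at $t_i$. By Chebyshev's inequality,
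$$\Pr(Z\ge t)\le4\gamma^{-2}\sum_i(\Lambda/t_i)^\alpha\le C(\Lambda/t)^\alpha.$$

**Tail of $k^*$.** The null property gives $|m_j|\le\Pr(j\text{ is non-null}\mid D)$. So $\bar ak^*\le\mu_{k^*}\le(k^*+\mathbb E[N\mid D])/2$, and $\mathbb E(k^*)^2\le Cs^2$.

**Tail of $K$.** Condition on $\vartheta$, $D$ and the non-null signs. Then $V_k$ is a sum of independent indicators with mean at most $(k+N)/2$. For $k\ge N/(a-1/2)$, Hoeffding's inequality bounds the probability that prefix $k$ passes by $\exp(-(a-1/2)^2k/2)$. Thus $\mathbb EK^2\le Cs^2$.

Now write the expected minima in (3) and (4) as sums of tail probabilities, and apply Markov's inequality to $K^2$ and $(k^*)^2$. The term $t=1$ of the resulting sum absorbs $1/\gamma$. ∎

*Proof of Theorem 5.1.* The quantity $2V_k-k$ is the inner product of $S$ with a $D$-measurable vector of squared norm $k$. So Lemma B.1 applies with $\alpha=1$. Split its sum at $\Lambda$ and at $\max\{\Lambda,s^2/\Lambda\}$. The three parts are $O(\Lambda)$, $O(\Lambda\log(2+s/\Lambda))$ and $O(\Lambda)$. ∎

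## C Generalized Linear Models

### C.1 Two Lemmas

Write $\operatorname{mmse}(F\mid D)=\mathbb E\|F-\mathbb E[F\mid D]\|^2$. Choosing a top eigenvector and a conditional mean shows that
$$\lambda(F\mid D)=\sup_v\inf_a\mathbb E\big(\langle v(D),F\rangle-a(D)\big)^2,\tag{5}$$
where $v$ ranges over measurable unit vectors and $a$ over measurable scalars. In particular, $\sqrt{\lambda(\cdot\mid D)}$ satisfies the triangle inequality, and $\lambda(F\mid D)\le\mathbb E\|F\|^2$.

**Lemma C.1 (Changing the Law).** Let $P$ and $Q$ be laws of $(F,D)$.

1. If $P\le MQ$ as measures, then $\lambda_P\le M\lambda_Q$.
2. If $\|F\|^2\le s$ under both laws, then $|\lambda_P-\lambda_Q|$ and $|\operatorname{mmse}_P-\operatorname{mmse}_Q|$ are at most $4s\,\mathrm{TV}(P,Q)$.

*Proof.* The first claim follows from (5). For the second, restrict all estimators to have norm at most $\sqrt s$. This changes neither quantity, and all squared losses then lie in $[0,4s]$. ∎

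Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma C.2 (Exponential Sums).** Let $f$ be a cutoff, $g=1-f$ and $\varepsilon>0$. There is a finite sum $\tilde g(u)=\sum_{l=1}^rw_le^{-a_lu}$, with distinct $a_l>0$, such that $\tilde g(0)=1$ and
$$\sup_{\theta\in\mathbb R}\ \mathbb E_{x\sim\mathcal N(\theta,1)}\big(\tilde g(\theta\operatorname{sign}x)-g(\theta)\big)^2\le\varepsilon .$$

*Proof.* We first show that the functions $e^{-au}\sqrt{\Phi(u)}$, $a>0$, span a dense subspace of $C_0(\mathbb R)$. Suppose a finite signed measure $\nu$ annihilates them. The function $\zeta\mapsto\int e^{-\zeta u}\sqrt{\Phi(u)}\,d\nu(u)$ is holomorphic on $\operatorname{Re}\zeta>0$ and vanishes on the positive axis, so it vanishes identically. On $\operatorname{Re}\zeta=1$ it is the Fourier transform of the finite measure $e^{-u}\sqrt{\Phi(u)}\,d\nu$. Hence $\nu=0$, and density follows from the Hahn–Banach theorem.

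We can therefore make $\sup_u\Phi(u)(\tilde g(u)-g(u))^2$ arbitrarily small. Adding $(1-\tilde g(0))e^{-u}$ enforces $\tilde g(0)=1$ and keeps the supremum small, say at most $\varepsilon/2$.

For $\theta\ne0$, the variable $\theta\operatorname{sign}x$ takes each value $u\in\{\theta,-\theta\}$ with probability $\Phi(u)$. Since $g$ is even, the claim follows. ∎

### C.2 Decorrelation in Gaussian Noise

*Proof of Theorem 6.1.* Assume first that $\|\theta\|_0\le s$ almost surely. Write $F=f(\theta)$, $y=\theta+z$ and $D=(y,O)$.

Fix $\varepsilon>0$ and take $\tilde g$ from Lemma C.2. Put $\mathcal A=\{\pm a_1,\dots,\pm a_r\}$ and $\bar a=\max_la_l$. In this proof, $C$ depends only on $f$ and $\varepsilon$. Let $\tau=s^{-3/4}$, with $s$ large enough that $2r\tau\le1/2$.

**Step 1: A nearly invisible move.** Define
$$\alpha_a(x)=\min\{1,\varphi(x+a)/\varphi(x)\}=\min\{1,e^{-ax-a^2/2}\}.$$
Independently for each $j$, set $y_j'=y_j+a$ with probability $\tau\alpha_a(y_j)$ for each $a\in\mathcal A$, and set $y'_j=y_j$ otherwise. Let $D'=(y',O)$.

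Given $(\theta,O)$, the density of $y_j'$ at $x$ on the event $\{y_j-y'_j=a\}$ is
$$\tau\,\varphi(x+a-\theta_j)\,\alpha_{-a}(x+a)=\tau\,\varphi(x-\theta_j)\,\alpha_a(x)\,e^{a\theta_j}.\tag{6}$$
Adding the case of no move, $y'_j$ has density $\varphi(x-\theta_j)(1+\tau h_j(x))$, where
$$h_j(x)=\sum_{a\in\mathcal A}\alpha_a(x)(e^{a\theta_j}-1).$$
If $\theta_j=0$, then $h_j=0$. In general $\alpha_a(x)e^{a\theta_j}\le e^{-a(x-\theta_j)}$, so
$$|h_j(x)|\le2r\,e^{\bar a|x-\theta_j|},\qquad1+\tau h_j(x)\ge1/2.\tag{7}$$

Thus the $\chi^2$ divergence of the law of $y_j'$ from that of $y_j$ is zero when $\theta_j=0$. Otherwise it is at most $C\tau^2$, whatever the size of $\theta_j$. Relative entropy is bounded by $\chi^2$ divergence and adds over coordinates. Pinsker's inequality gives
$$\mathrm{TV}\big((\theta,D),(\theta,D')\big)\le C\tau\sqrt s=Cs^{-1/4}.$$
By Lemma C.1,
$$\lambda(F\mid D)\le\lambda(F\mid D')+Cs^{3/4},\qquad\operatorname{mmse}(F\mid D')-\operatorname{mmse}(F\mid D)\le Cs^{3/4}.\tag{8}$$

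**Step 2: Reduction to estimating one linear statistic.** Let $v=v(D')$ be a top unit eigenvector of $\operatorname{Cov}(F\mid D')$. Put $\bar F'=\mathbb E[F\mid D']$ and $\bar F=\mathbb E[F\mid D,D']=\mathbb E[F\mid D]$. For any function $\hat F$ of $(D,D')$, orthogonality gives
$$\lambda(F\mid D')=\mathbb E\langle v,F-\bar F\rangle^2+\mathbb E\langle v,\bar F-\bar F'\rangle^2\le\mathbb E\langle v,F-\hat F\rangle^2+\mathbb E\|\bar F-\bar F'\|^2.$$
The last term equals the difference of mean squared errors in (8). Therefore
$$\lambda(F\mid D)\le\mathbb E\langle v,F-\hat F\rangle^2+Cs^{3/4}.\tag{9}$$

**Step 3: The estimator.** Put $a_{jl}=-a_l\operatorname{sign}y'_j$ and
$$\hat F_j=1-\sum_{l=1}^rw_l\,\frac{\mathbf 1\{y_j-y'_j=a_{jl}\}}{\tau\,\alpha_{a_{jl}}(y'_j)}.$$
Condition on $(\theta,D')$. Then $v$ is fixed and the $\hat F_j$ are independent. Let $\delta_j$ be the conditional mean of $\hat F_j-F_j$, and let $\sigma_j^2$ be its conditional variance. Since $\|v\|=1$,
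$$\mathbb E\langle v,F-\hat F\rangle^2\le\mathbb E\sum_j\delta_j^2+\mathbb E\max_j\sigma_j^2.\tag{10}$$

*Bias.* By (6),
$$\delta_j=g(\theta_j)-\frac{\tilde g(\theta_j\operatorname{sign}y'_j)}{1+\tau h_j(y'_j)}.$$
This is exactly zero when $\theta_j=0$. Otherwise, (7) and Lemma C.2 give
$$\mathbb E[\delta_j^2\mid\theta]=\mathbb E_{x\sim\mathcal N(\theta_j,1)}\frac{\big(g(\theta_j)(1+\tau h_j(x))-\tilde g(\theta_j\operatorname{sign}x)\big)^2}{1+\tau h_j(x)}\le4\varepsilon+C\tau^2.$$
The first term of (10) is thus at most $s(4\varepsilon+C\tau^2)$.

*Variance.* Since $a_{jl}y'_j\le0$, we have $\alpha_{a_{jl}}(y'_j)\ge e^{-\bar a^2/2}$. The events in the definition of $\hat F_j$ are disjoint, so (6) and (7) give
$$\sigma_j^2\le\frac C\tau\sum_l\exp(-a_l\theta_j\operatorname{sign}y'_j).$$
This is at most $C/\tau$ when $\theta_j=0$. For the other coordinates, of which there are at most $s$, use
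$$-\theta_j\operatorname{sign}y'_j\le|y'_j-\theta_j|\le|z_j|+\bar a.$$
Bounding the maximum by an $\ell_8$ norm yields
$$\mathbb E\max_j\sigma_j^2\le\frac C\tau\Big(1+\big(s\,\mathbb Ee^{8\bar a|z_1|}\big)^{1/8}\Big)\le Cs^{7/8}.$$

Substituting into (9) gives $\lambda(F\mid D)\le4\varepsilon s+Cs^{7/8}$. Since $\varepsilon$ is arbitrary, $\lambda(F\mid D)=o(s)$, uniformly over dimensions and laws.

**Step 4: Random support size.** Now assume only $\mathbb E\|\theta\|_0^2\le s^2$. Fix $\eta\in(0,1)$ and put $s'=s/\eta$. Conditioning on $\{\|\theta\|_0\le s'\}$ preserves the independence of $z$.

For any $v$ in (5), let $a(D)$ be the conditional mean of $\langle v,F\rangle$ under this conditioned law, so that $|a|\le\sqrt{s'}$. By the bounded case, the conditioning event contributes $o(s')$ to the squared error. On its complement the squared error is at most $4\|\theta\|_0$, which contributes at most $4s^2/s'=4\eta s$. Let $s\to\infty$ and then $\eta\to0$. ∎

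### C.3 Optimality for Every Prior

*Proof of Theorem 6.3.* By Theorem 5.1, it suffices to show $\lambda(S\mid D)=o(s)$. Here $C$ depends only on $\kappa,B,L,c_0$.

Define $b\in\mathbb R^{2p}$ by $(b_j,b_{j+p})=(\beta_j,0)$ if $S_j=1$, and $(0,\beta_j)$ otherwise. Then $Ab=X\beta$ and $b^\top Gb\le B$. Since $G$ is invariant under the column exchanges, $A$ has independent $\mathcal N(0,G)$ rows and is independent of $(\vartheta,S)$.

We record a consequence of $\ell''\ge-L$. Under the response law with predictor value $x$,
$$\mathbb E\exp\big(t\ell'(Y,x)-Lt^2/2\big)\le\mathbb E\exp\big(\ell(Y,x+t)-\ell(Y,x)\big)\le1\quad\text{for all }t.$$
So $\ell'(Y,x)$ has mean zero and variance at most $L$. By Taylor's theorem, the relative entropy between the response laws at $x$ and $x+t$ is at most $Lt^2/2$.

**Step 1: A Gaussian observation inside the design.** Let $u_i=\operatorname{sign}(Y_i)/\sqrt n$, so that $\|u\|=1$. Put
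$$T=A^\top u,\qquad A_\perp=A-uT^\top,\qquad O=(Y,A_\perp).$$
Then $D$ is equivalent to $(T,O)$.

For a fixed unit vector $u$, the Gaussian law of $A$ makes $A^\top u\sim\mathcal N(0,G)$ independent of $A_\perp$. By Bayes' rule, the density of $T$ given $(\vartheta,S,O)$ is therefore proportional to
$$\exp\big(-\tfrac12t^\top G^{-1}t+H(b^\top t)\big),\qquad H(x)=\sum_i\ell\big(Y_i,(A_\perp b)_i+u_ix\big),$$
where $-L\le H''\le0$. Its mode $t^*$ satisfies
$$t^*=G\theta,\qquad\text{where}\quad\theta=\rho b,\quad\rho=H'(b^\top t^*).$$
The vector $\theta$ is a function of $(\vartheta,S,O)$, and $\|\theta\|_0\le N$.

The negative Hessian of the log density lies between $G^{-1}$ and $G^{-1}+Lbb^\top$. The upper bound shows that the density at $t^*$ is at most $\sqrt{1+Lb^\top Gb}$ times the maximum of the $\mathcal N(0,G)$ density. The lower bound shows that the density decays from $t^*$ at least as fast as that Gaussian. Hence it is everywhere at most $M=\sqrt{1+LB}$ times the $\mathcal N(G\theta,G)$ density.

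Let $P$ be the true law. Let $Q$ keep the law of $(\vartheta,S,O)$ and draw $T\sim\mathcal N(G\theta,G)$. We have shown that $P\le MQ$.

**Step 2: Applying Theorem 6.1.** Under $Q$, write $T=\sqrt\kappa\,y+T'$, where
$$y\sim\mathcal N(\sqrt\kappa\,\theta,I),\qquad T'\sim\mathcal N\big((G-\kappa I)\theta,\,G-\kappa I\big)$$
are conditionally independent. Their joint likelihood is proportional to $\exp(\theta^\top T-\theta^\top G\theta/2)$. So the posterior of $\theta$ given $(y,T',O)$ equals its posterior given $(T,O)$.

Fix $\eta>0$ and let $f(x)=\min\{1,|x|/\eta\}$. Apply Theorem 6.1 to the signal $\sqrt\kappa\,\theta$, the side information $(T',O)$ and the cutoff $f(\cdot/\sqrt\kappa)$. With Lemma C.1, this gives
$$\lambda_P(f(\theta)\mid D)\le M\lambda_Q(f(\theta)\mid D)=o(s).$$
Define $F_j=f(\theta_j)-f(\theta_{j+p})=S_jf(\rho\beta_j)$. The linear map from $f(\theta)$ to $F$ has norm $\sqrt2$, so
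$$\lambda(F\mid D)=o(s).\tag{11}$$

**Step 3: The scale $\rho$ concentrates.** Put $\rho_0=\sqrt n\,c(\vartheta)$. Given $\vartheta$, the variable
$$H'(b^\top T)=n^{-1/2}\sum_i\operatorname{sign}(Y_i)\,\ell'(Y_i,X_i^\top\beta)$$
has mean $\rho_0$ and variance at most $L$. Also $|\rho-H'(b^\top T)|\le L|b^\top(T-t^*)|$. By the domination in Step 1, $b^\top(T-t^*)$ has conditional second moment at most $MB$. Thus $\mathbb E[(\rho-\rho_0)^2\mid\vartheta]\le C$.

Let $F_j^0=S_jf(\rho_0\beta_j)$. Since $|f(tx)-f(x)|\le|t-1|$ for all real $t,x$, and $f(0)=0$,
$$\lambda(F-F^0\mid D)\le\mathbb E\big[N(\rho/\rho_0-1)^2\big]\le Cs/n.\tag{12}$$

**Step 4: Small coefficients.** The vector $S-F^0$ is supported on $J=\{j:|\rho_0\beta_j|<\eta\}$. Its entries are the signs $S_j$ multiplied by weights in $[0,1]$ that depend only on $\vartheta$.

Obtain $\bar b$ from $b$ by replacing the pair $(b_j,b_{j+p})$ with $(\beta_j/2,\beta_j/2)$ for each $j\in J$. The law of the data with coefficient vector $\bar b$ does not depend on $S_J$. Using it as a reference law, and using $\Delta_{jj}\le2$, we get
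$$\mathcal I:=I(S_J;D\mid\vartheta,S_{J^c})\le\frac L2\,\mathbb E\|A(b-\bar b)\|^2=\frac{Ln}4\,\mathbb E\sum_{j\in J}\Delta_{jj}\beta_j^2\le\frac{L\eta^2s}{2c_0^2}.$$

We finish as in Russo and Zou (2016). For a unit vector $v(D)$, put $\Xi=\langle v(D),S-F^0\rangle$. If $S_J$ were independent of $D$ given $(\vartheta,S_{J^c})$, then $\Xi$ would be a Rademacher sum with variance at most one, and so $\mathbb Ee^{\Xi^2/4}\le\sqrt2$. The Donsker–Varadhan inequality therefore gives $\mathbb E\Xi^2\le4(\mathcal I+\log\sqrt2)$ under the true law. By (5),
$$\lambda(S-F^0\mid D)\le C\eta^2s+2.\tag{13}$$

Combining (11)–(13) by the triangle inequality gives $\limsup\lambda(S\mid D)/s\le C\eta^2$. Let $\eta\to0$.

**Fixed designs.** Here $T=D/\sigma$ has law exactly $\mathcal N(G\theta,G)$ given $(\beta,S)$, with $\theta=b/\sigma$. Steps 1 and 3 are unnecessary: take $P=Q$ and $\rho=\rho_0=1/\sigma$. Step 2 is unchanged. Step 4 holds with
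$$\mathcal I\le\frac{\mathbb E(b-\bar b)^\top G(b-\bar b)}{2\sigma^2}\le\frac{\eta^2s}2.\qquad∎$$

## D Closing the Gap by Unmasking

*Proof of Theorem 7.2.* Write $\mathcal D=(D,U,S_U)$ for the information available at a given stage.

**Validity.** Each decision to reveal or stop uses only $D$ and the signs already revealed. Given $\vartheta$, $\mathcal D$ and the non-null signs, the null signs outside $U$ therefore remain independent and uniform. The reduced problem has the null property, so its filter controls the FDR.

**Few signs are revealed.** Consider the potential
$$\Pi=\sum_{i\notin U}\mathbb E[S_i\mid\mathcal D]^2.$$
The null property gives $0\le\Pi\le\mathbb E[N\mid\mathcal D]$. Since $S_j$ takes two values, revealing it increases the term of each remaining $i$, in conditional expectation, by
$$\frac{\operatorname{Cov}(S_i,S_j\mid\mathcal D)^2}{\operatorname{Var}(S_j\mid\mathcal D)}\ge\operatorname{Cov}(S_i,S_j\mid\mathcal D)^2.$$
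Removing the term of $j$ costs at most one. Each step thus increases $\Pi$ by at least $s^{1/4}$ in conditional expectation. Summing over the at most $p$ steps gives $s^{1/4}\,\mathbb E|U|\le\mathbb EN\le s$, so $\mathbb E|U|\le s^{3/4}$.

**Deleting $U$ costs a competitor little.** Let $q''=(q+q')/2$. Suppose a strategy's longest passing prefix at level $q$ has $R$ correct and $e$ incorrect guesses, so $1+e\le qR$. After deleting $U$, it has at least $R-|U|$ correct and at most $e$ incorrect guesses. It then passes at level $q''$ whenever $R\ge q''|U|/(q''-q)$.

In all cases, the restricted strategy makes at least $R-C|U|$ discoveries at level $q''$. The optimum of the reduced problem at that level is therefore at least $\mathrm{OPT}(q)-Cs^{3/4}$.

**MLR is nearly optimal in the reduced problem.** At termination, every row of the covariance matrix of the remaining signs has squared norm at most $\Lambda=2+s^{1/4}$. By Cauchy–Schwarz, every strategy satisfies $\operatorname{Var}(V_k\mid\mathcal D)\le k\sqrt{k\Lambda}$. Apply Lemma B.1 with $\alpha=1/2$ and levels $q''<q'$. The loss of MLR is at most
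$$C\sum_{t\le s^{5/4}}\sqrt{\Lambda/t}+C\sum_{t>s^{5/4}}s^2/t^2\le Cs^{3/4}.$$
Together with the previous step, this proves the theorem. ∎
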